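# Critical Load of Delay-Aware Power Control in Large Random Device-to-Device Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal delay-plus-power cost of $K$ single-hop device-to-device (D2D) links as $K\to\infty$. The links have equal length $d$ and equal arrival rate $\lambda$, are placed at random with unit density, see Rayleigh fading, and treat interference as noise. The controller knows all channels and queues, does its own scheduling, and has no peak power limit. We prove that the cost has a sharp threshold in $\lambda$, and find it with its exact constant for bounded power-law path loss of every exponent $\alpha\ge2$. For $\alpha>2$, the critical load is $\frac{\alpha(1+\ln2)}{2}\frac{\ln\ln\ln K}{\ln\ln K}$, and at any fixed fraction of it the cost per link is bounded. In free space ($\alpha=2$), the critical load is $\frac{\ln\ln K}{\pi\Gamma d^2\ln K}$, where $\Gamma$ is the SINR gap. At a fixed fraction $\rho<1$ of it, the optimal cost per link is $(\ln K)^{\rho+o(1)}$, and a purely local rule attains this exponent. In both cases, exceeding the critical load by a fixed factor forces every policy of finite cost to spend average power $\exp(K^{1-o(1)})$. For $\alpha>2$, we also show that no translation-invariant policy gives all links of an infinite Poisson network a common positive rate, whatever powers it uses.

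## I. Introduction

D2D communication rests on spatial reuse: many short links should be able to share one channel while each keeps a small delay and a small power. Wang, Zhang and Lau [1] posed the corresponding control problem as an average cost Markov decision process, driven by channel state information (CSI) and queue state information (QSI). They approximated its priority function by treating the interference that survives carrier sensing as a perturbation. Their analysis keeps the number of links fixed and assumes that the traffic can be carried. It leaves open how much traffic dynamic power control can carry in a large network, and at what cost.

Earlier work on large networks addresses other quantities or restricted policies. The scaling laws in [2], [3] concern multihop traffic, and [4] concerns sum throughput under fading. In a static Poisson network with fixed powers and random access, a positive fraction of the queues is unstable at every positive load [5]. Power control with fixed SINR targets can fail because of rare local configurations [6], while power control can make the delay of a single packet finite [7]. Exact stability thresholds are known for a prescribed transmission rule when links arrive and depart at random [8] or lie on a grid [9]. For arbitrary topologies, conflict graphs approximate joint scheduling, power control and rate control within a factor doubly logarithmic in the length and rate diversity [10], [11]. That factor is as large as the effect studied here. Finally, Lyapunov drift policies [12], [13] approach the minimum power, but do not reveal its value.

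In this paper, we find the critical load of the problem of [1] on random topologies, optimizing over all causal policies. To our knowledge, the published literature gives neither this threshold nor the cost on its two sides. There are three difficulties.

- **Challenges due to Unbounded Power:** Time division carries any load if enough power is spent, so the stability region gives no information. A converse must cover powers that differ by arbitrarily large factors and depend on all $K^2$ fading gains.
- **Challenges due to Nested Congestion:** For $\alpha>2$, no single crowded spot determines the threshold. The obstruction is a hierarchy of crowded spots near still more crowded ones. Reaching the exact constant requires different levels of this hierarchy to transmit simultaneously.
- **Challenges due to Long-Range Interference:** For $\alpha=2$, distant cross gains are individually small but their sum diverges. The network is therefore not a small perturbation of independent links.

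Section II gives the model and Section III the main theorems. Section IV constructs the two policies. Section V gives the tools for the converse and its consequences for restricted policies and infinite networks. The proofs are in the appendices.

## II. System Model

Logarithms are natural, and rates are in nats per slot. We write $\ell_2=\ln\ln K$, $\ell_3=\ln\ell_2$ and $H=\frac12\ln K$. The letter $C$ denotes positive constants that may change from line to line. They do not depend on $K$, $\lambda$, the topology or the policy. "With high probability" (w.h.p.) refers to the topology, as $K\to\infty$. Expectations of rates, queues and powers are conditional on the topology unless stated otherwise.

### A. D2D System Topology

**Assumption 1 (Random Topology).** The transmitters $X_1,\dots,X_K$ are independent and uniform in a square of area $K$. Receiver $k$ is at distance $d$ from $X_k$, in an arbitrary direction. The positions do not change over time.

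### B. Physical Layer Model

**Assumption 2 (Path Gain and Fading).** The gain from transmitter $j$ to receiver $k$, at distance $d_{kj}$, is $\max\{d_{kj},d_0\}^{-\alpha}F_{kj}(t)$. Here $\alpha\ge2$, and $d_0\in(0,d]$ is a near-field reference distance. The $F_{kj}(t)$ are independent exponential variables of mean one.

The analysis in [1] uses $\alpha=2$, and its simulations use $\alpha=3.76$. Let $N_0$ be the noise power and $\Gamma$ the SINR gap. Measuring the powers $P_k\ge0$ in units of $\Gamma N_0d^\alpha$, the rate of link $k$ is

$$R_k=\ln(1+s_k),\qquad s_k=\frac{F_{kk}P_k}{1+\sum_{j\ne k}G_{kj}F_{kj}P_j},\tag{1}$$

where $G_{kj}=\Gamma d^\alpha\max\{d_{kj},d_0\}^{-\alpha}$. In particular,

$$C^{-1}(1+|X_k-X_j|)^{-\alpha}\le G_{kj}\le C(1+|X_k-X_j|)^{-\alpha}.\tag{2}$$

### C. MAC Layer Model

The controller decides which links transmit, by giving the others zero power. This is the model of [1] with carrier sensing distance zero. A carrier sensing protocol only removes options, and our controller can simulate it. Hence our lower bounds on the cost hold for every sensing distance. Our upper bounds use the controller's freedom to schedule.

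### D. Bursty Data Source and Queue Dynamics

**Assumption 3 (Arrivals).** The arrivals $A_k(t)\ge0$ are i.i.d. over $k$ and $t$ and independent of the fading. They have mean $\lambda=\lambda(K)>0$ and satisfy $\mathbb E A_k^2\le a\lambda$ for a constant $a$.

Poisson arrivals of fixed-size packets at bounded rate are an example. The queues start empty and evolve as

$$Q_k(t+1)=Q_k(t)-D_k(t)+A_k(t),\qquad D_k=\min\{Q_k,R_k\}.\tag{3}$$

## III. Delay-Aware Control Problem and Its Critical Load

### A. Problem Formulation

**Definition 1 (Power Control Policy).** A policy $\Omega$ chooses the powers in slot $t$, possibly at random, from the topology, the past, and the current global CSI and QSI.

For a process $Z$, write $\overline Z=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EZ(t)$.

**Problem 1 (Delay-Aware Power Control [1]).** For fixed weights $\beta,\gamma>0$, find

$$\theta^*=\inf_\Omega\mathcal L(\Omega),\qquad \mathcal L(\Omega)=\overline{\sum\nolimits_k\big(\beta Q_k/\lambda+\gamma P_k\big)}.\tag{4}$$

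Since $Q_k(t+1)\ge A_k(t)$, we always have $\theta^*\ge\beta K$.

### B. Main Results

**Theorem 1 (Critical Load for $\alpha>2$).** Let Assumptions 1–3 hold with $\alpha>2$, fix $\epsilon\in(0,1)$, and put

$$\lambda_K=\frac{\alpha(1+\ln2)}{2}\cdot\frac{\ln\ln\ln K}{\ln\ln K}.\tag{5}$$

(a) If $\lambda\le(1-\epsilon)\lambda_K$, then w.h.p. $\theta^*\le CK$, and Algorithm 1 attains this bound.

(b) If $\lambda\ge(1+\epsilon)\lambda_K$, then w.h.p. every policy of finite cost has average total power at least $\exp(K^{1-o(1)})$.

*Proof:* See Appendix B for (a) and Appendix E for (b).

**Theorem 2 (Critical Load and Optimal Cost in Free Space).** Let Assumptions 1–3 hold with $\alpha=2$, fix $\epsilon\in(0,1)$, and put

$$\Lambda=\pi\Gamma d^2\ln K,\qquad\lambda_K=\frac{\ln\ln K}{\Lambda}.\tag{6}$$

(a) If $\lambda\le(1-\epsilon)\lambda_K$, then w.h.p.

$$C^{-1}e^{(1-\epsilon)\lambda\Lambda}\le\theta^*/K\le Ce^{(1+\epsilon)\lambda\Lambda},\tag{7}$$

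and Algorithm 2 attains the upper bound. In particular, $\theta^*/K=(\ln K)^{\rho+o(1)}$ when $\lambda=\rho\lambda_K$ with fixed $\rho\in(0,1)$.

(b) If $\lambda\ge(1+\epsilon)\lambda_K$, then w.h.p. every policy of finite cost has average total power at least $\exp(K^{1-o(1)})$.

*Proof:* See Appendix C for the upper bound and Appendix F for the lower bounds.

**Remark 1 (Collapse of Spatial Reuse).** Activating one random link per slot at power $e^{2\lambda K+1}$ gives every link mean rate at least $2\lambda$. Above the critical load, no policy improves the logarithm of this power by more than a factor $K^{o(1)}$.

## IV. Low-Complexity Power Control Solutions

### A. Rank-Based Power Control for $\alpha>2$

Divide the square into $\lceil\sqrt K\rceil^2$ equal *tiles*, indexed by points of $\mathbb Z^2$. Let $n_c$ be the number of transmitters in tile $c$. By (2), there is a constant $g$ such that $G_{kj}\le g|c-c'|^{-\alpha}$ for links in distinct tiles $c,c'$. Fix a small $\eta\in(0,1/4)$ with $\alpha_1:=(1-2\eta)\alpha>2$.

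The first lemma serves links at all spatial scales together. The *height* of a tile is, roughly, the logarithm of the radius reserved for it.

**Lemma 1 (Multi-Scale Schedule).** There are constants $h_0$ and $C$ with the following property. Let $B$ be a set of tiles, with one link chosen in each. Suppose the tiles have heights $h_c\in[h_0,H]$ such that

$$|c-c'|\ge2e^{\min\{h_c,h_{c'}\}}\qquad(c\ne c').\tag{8}$$

Then there are power vectors $\mathbf P(\tau)$, $0\le\tau\le T_K:=\ln H+C$, supported on the chosen links and independent of the fading, such that $\sum_kP_k(\tau)\le CK$ and

$$\int_0^{T_K}\mathbb ER_c(\tau)\,d\tau\ge(1-4\eta)\,\alpha(1+\ln2)\,h_c\qquad(c\in B).\tag{9}$$

*Proof:* See Appendix A, which constructs the schedule explicitly.

Let $n_0=\lfloor c_0/\lambda\rfloor$, where the constant $c_0>0$ is set in Appendix B. Call a tile *heavy* if $n_c>n_0$, and *light* otherwise. For $v\in\mathbb Z^2\setminus\{0\}$, let $\psi(v)=\ln(|v|/2)$ if this number is at least $h_0$, and let $\psi(v)=0$ otherwise.

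**Lemma 2 (Load of Heavy Tiles).** Suppose $\lambda\to0$. W.h.p., every nonempty set $B$ of heavy tiles and every tree $\mathcal T$ with vertex set $B$ satisfy

$$(\ln n_0-2)\sum_{c\in B}n_c\le(2+\eta)\Big(H+\sum_{\{c,c'\}\in\mathcal T}\psi(c-c')\Big).\tag{10}$$

*Proof:* See Appendix B.

**Algorithm 1 (Rank-Based Power Control).** In each slot, perform Step 1 with probability $\eta$, and Steps 2 and 3 otherwise. Links that are not selected stay silent.

- **Step 1 [Light Tiles]:** Each nonempty light tile activates one of its links, chosen uniformly, at unit power.
- **Step 2 [Ranking]:** Each heavy tile nominates its longest queue. Order the heavy tiles by decreasing nominated backlog. Give the first tile height $H$. Give every other tile $c$ height $\psi(c-c')$, where $c'$ is the nearest earlier tile.
- **Step 3 [Transmission]:** The tiles of positive height satisfy (8). Draw $\tau$ uniformly from $[0,T_K]$ and use the vector $\mathbf P(\tau)$ of Lemma 1 for their nominees.

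**Remark 2 (Interpretation of Theorem 1).** The QSI enters only through a ranking. The distance to the nearest heavy tile with a longer queue takes the place of a fixed carrier sensing distance. Informally, competition among tiles of height $h$ limits their rate to $\alpha h$, and a link at rate $R$ must silence its neighbors out to distance $e^{R/(2\alpha)}$. The affected heights thus fill $[0,h/2]$. The constant $1+\ln2$ is the mean of $\ln(h/x)$ for $x$ uniform on this interval.

### B. Local Power Control for $\alpha=2$

**Algorithm 2 (Backlog-Proportional Power Control).** Put $\vartheta=\ln(4/\epsilon)+(1+\epsilon)\lambda\Lambda$. In every slot, link $k$ uses

$$P_k=\frac{Q_k}{\vartheta}\,\mathbf 1\{F_{kk}\ge\vartheta\}.\tag{11}$$

Each link observes only its own queue and its own direct channel. By Theorem 2, collecting global CSI and QSI at a base station improves neither the critical load nor the exponent of the cost.

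## V. Limits on All Policies and Comparison with Baselines

The *leader* of a set of links in a slot is its link of largest power, with ties broken by index. The following lemmas allow the powers to depend arbitrarily on the fading.

**Lemma 3 (Throughput of a Crowded Spot).** Let $B$ consist of $n$ transmitters from each unit square of an $N\times N$ array. For all large $n$, the expected total rate of the links of $B$ other than its leader is at most $CN^2\ln^4n$.

**Lemma 4 (Interference Budget in Free Space).** Let $\alpha=2$, and let the placement in the square be arbitrary. For large $K$, with probability at least $1-K^{-3}$ over the fading, all power vectors satisfy

$$\sum_k\min\{s_k/F_{kk},\ \ln^2K\}\le(1+o(1))K/\Lambda.\tag{12}$$

*Proof:* See Appendix D for both lemmas.

We first compare with policies that limit each link separately, such as the fixed-power baseline of [1].

**Corollary 1 (Per-Link Power Budgets).** Under Assumptions 1–3, w.h.p. every policy of finite cost with $\overline{P_k}\le P_{\max}$ for all $k$ requires

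$$\lambda\le C\,\ell_2\big(\ell_2^4+\ln(1+P_{\max})\big)/\ln K.$$

A fixed per-link budget therefore supports at most $(\ln K)^{-1+o(1)}$. For $\alpha>2$, a fixed budget on the *network-average* power supports the much larger load (5). The corollary also shows the price of this gain: some links must use very large power.

**Corollary 2 (Infinite Networks).** Let $\alpha>2$, and let the transmitters form a unit-intensity Poisson process in the plane, with receivers and channels as above. Consider any policy with finite powers for which, in every slot, the process of transmitters marked by their powers is translation invariant in law. Then almost surely

$$\inf_k\ \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb ER_k(t)=0.$$

*Proof:* See Appendix G for both corollaries.

Thus the impossibility of stabilizing every queue, shown in [5] for random access with fixed powers, persists under centralized scheduling, rate adaptation and unrestricted power.

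## VI. Conclusion

We found the critical load of delay-aware power control in large random D2D networks with equal loads, no peak power limit, and interference treated as noise. For $\alpha>2$, it is set by nested crowded spots, and a rank-based policy has bounded cost per link at any fixed fraction of it. For $\alpha=2$, it is set by distant interference, and a local policy attains the optimal cost exponent. The results are asymptotic, and the iterated logarithms grow too slowly for (5) to serve as a numerical design rule. The behavior when $\lambda/\lambda_K\to1$ remains open.

## Appendix A: Proof of Lemma 1

In this appendix $i,j,k$ denote tiles of $B$, and $x_{jk}=\ln|j-k|$. Treating a high SINR target as a large exclusion radius, and bounding interference by packing, follow [10], [11].

*1. Packing.* By (8), for $0\le b\le x$, a disc of radius $e^x$ contains at most $4e^{2(x-b)}$ tiles of height at least $b$. Grouping tiles by the integer part of their height gives $\sum_je^{h_j}\le CK$. Since $\alpha_1>2$, it also gives, for every integer $n\ge0$,

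$$\sum_{i:\ n\le x_{ik}<n+1}e^{\alpha_1\min\{h_i,n\}}\le Ce^{\alpha_1n}.$$

All $x_{ik}$ exceed $h_0$. Summing over $n$, we obtain

$$\sum_{i\ne k}e^{-\alpha_1(x_{ik}-h_i)^+-\eta^2x_{ik}}\le\sigma:=Ce^{-\eta^2h_0},\tag{13}$$

where $C$ does not depend on $h_0$. So $\sigma$ can be made arbitrarily small.

*2. Reduction to SINR targets.* We construct functions $u_k(\tau)\in[0,h_k]$. Call $k$ *active* when $u_k>0$, and then put $z_k=e^{\alpha_1u_k}$. On the active tiles, define the symmetric matrix $M_{jk}=g\sqrt{z_jz_k}\,e^{-\alpha x_{jk}}$, with zero diagonal. We shall ensure that:

- (i) each $k$ is active for a bounded time, and $\int u_k\,d\tau\ge(1-\eta)(1+\ln2)h_k$;
- (ii) $\sum_kz_k\le CK$ at all times;
- (iii) $\|M\|\le1/2$ at all times.

These properties imply the lemma. By (iii), the usual power control equations [14],

$$P_k=z_k\Big(1+\sum_{j\ne k}ge^{-\alpha x_{jk}}P_j\Big),$$

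have the nonnegative solution $P_k=\sqrt{z_k}\,[(I-M)^{-1}\sqrt{\mathbf z}]_k$. Its sum is at most $2\sum_kz_k\le CK$. The rate is convex in the interference, so Jensen's inequality gives $\mathbb ER_k\ge\mathbb E\ln(F_{kk}z_k)\ge\alpha_1u_k-1$. With (i), this yields (9) for large $h_0$.

*3. Two classes of tiles.* Put $\nu=1/(\alpha+2)$. Call $k$ *sheltered* if $x_{jk}\le\nu h_j$ for some $j\ne k$, and *exposed* otherwise. The two classes are served in separate periods.

In the first period, of length $2/\nu$, every exposed tile uses $u_k=\nu h_k$. Property (i) is clear, and $\sum z_k\le\sum e^{h_k}$ gives (ii). The matrix $M$ is similar to the matrix with $(k,j)$ entry $gz_je^{-\alpha x_{jk}}$. Since $\nu h_j\le\min\{h_j,x_{jk}\}$, the row sums of the latter are at most $g\sigma$ by (13). This gives (iii).

If $j$ shelters $k$, then $h_k\le\nu h_j$ by (8). Each $j$ shelters at most $9e^{2\nu h_j}$ tiles. Hence

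$$\sum_{k\text{ sheltered}}e^{\alpha h_k}\le9\sum_je^{(2+\alpha)\nu h_j}\le CK,$$

and (ii) holds for any schedule of the sheltered tiles. From now on we consider only those tiles.

*4. Ancestors.* Call $j\ne k$ an *ancestor* of $k$ if $x_{jk}\le(1-\eta)h_j$. Then $h_k<x_{jk}<h_j$ by (8). Suppose $i\ne j$ are ancestors of $k$ with $h_i\le h_j$. Then $|i-k|\le e^{h_i}\le|i-j|/2$, so

$$x_{jk}\ge x_{ij}-\ln2\ge h_i.\tag{14}$$

Thus the intervals $(x_{jk},h_j)$, over the ancestors $j$ of $k$, are disjoint subsets of $(h_k,H)$. Let $y_{jk}$ be the total length of the intervals below $x_{jk}$. Let $q_{jk}=x_{jk}-h_k-y_{jk}\ge0$ be the remaining length.

*5. The second period.* Put $\omega=\ln(2/\eta)$, and let the period have length $\ln H+2\omega$. Process the tiles by decreasing height. Say that $k$ is *blocked* at time $\tau$ if $u_j(\tau)>x_{jk}+y_{jk}$ for some ancestor $j$. Tile $k$ is active during its first $\omega$ units of unblocked time. After $v$ such units, it uses

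$$u_k=h_k\min\{1,2e^{-v}\}.$$

Then $\int u_k\,d\tau=(1+\ln2-\eta)h_k$, which gives (i), provided that enough unblocked time exists.

The lowest ancestor blocks $k$ for time at most $\omega$. For any other ancestor $j$, write $(h,x,y)=(h_j,x_{jk},y_{jk})$, so that $\eta h_0\le y\le x$. It blocks $k$ only if $h>x+y$, and then for time at most

$$\ln\frac{2h}{x+y}\le\ln\frac{y+h-x}{y}.$$

This inequality is equivalent to $(x-y)(h-x-y)\ge0$. The numerator $y+h-x$ is at most $H$, and it equals the value of $y$ for the next ancestor. So the right sides telescope to at most $\ln(H/(\eta h_0))\le\ln H$ when $h_0\ge1/\eta$. At least $\omega$ units of time remain unblocked.

*6. Proof of (iii) in the second period.* Write $M=M'+M''$, where $M''$ holds the pairs in which one tile is an ancestor of the other.

For a pair in $M'$, we have $x_{jk}>(1-\eta)h_j$. Checking the cases $h_j\le x_{jk}$ and $h_j>x_{jk}$ gives

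$$\alpha_1h_j-\alpha x_{jk}\le-\alpha_1(x_{jk}-h_j)^+-\eta^2x_{jk}.$$

The row sum argument of Step 3 now shows that $\|M'\|\le g\sigma$.

If $j$ is an ancestor of $k$ and both are active, then $u_j+u_k\le x_{jk}+y_{jk}+h_k=2x_{jk}-q_{jk}$. Hence $M_{jk}^2\le g^2e^{-\alpha_1q_{jk}-2\eta x_{jk}}$, and for real $v_j,v_k$,

$$2M_{jk}|v_jv_k|\le g\,e^{-\alpha_1q_{jk}-\eta x_{jk}}v_j^2+g\,e^{-\eta x_{jk}}v_k^2.\tag{15}$$

For fixed $k$, the sum of $e^{-\eta x_{jk}}$ over its ancestors is at most $\sigma$, by (13). For fixed $j$, let $\Sigma_j$ be the sum of $e^{-\alpha_1q_{jk}-\eta x_{jk}}$ over all $k$ that have $j$ as an ancestor. Put $C_1=1+2^{\alpha+1}$, and assume $C_1\sigma\le1$. We show by induction on height that $\Sigma_j\le C_1\sigma$.

If $j$ is the lowest ancestor of $k$, then $q_{jk}=x_{jk}-h_k$. By (13), these terms contribute at most $\sigma$. Otherwise, let $i$ be the ancestor of $k$ immediately below $j$. Then $q_{jk}=x_{jk}-h_i+q_{ik}$ and $x_{ik}\le(1-\eta)x_{jk}$. By (14), the term of $k$ is at most

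$$2^{\alpha+1}e^{-\alpha_1(x_{ij}-h_i)-\eta^2x_{ij}}\cdot e^{-\alpha_1q_{ik}-\eta x_{ik}}.$$

Sum first over $k$, using $\Sigma_i\le1$, and then over $i$, using (13). The result is at most $2^{\alpha+1}\sigma$, which completes the induction.

By (15), $\|M''\|\le g(C_1+1)\sigma$. So (iii) holds for large $h_0$. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1(a)

*1. Proof of Lemma 2.* We use a union bound of the kind used for greedy lattice animals [15]. The probability that $n_c=m_c$ for all $c\in B$ is at most $\prod_c1/m_c!$. With $t=\ln n_0-2$,

$$\sum_{n>n_0}\frac{e^{tn}}{n!}\le\sum_{n>n_0}e^{-n}\le e^{-n_0}.$$

By Markov's inequality, a given tree on $b$ tiles is heavy and violates (10) with probability at most

$$e^{-n_0b}K^{-1-\eta/2}\prod_{\{c,c'\}\in\mathcal T}e^{-(2+\eta)\psi(c-c')}.$$

A tree is specified by a root (at most $4K$ choices), a rooted ordered shape (at most $4^b$ choices), and its edge vectors. The sum $Z=\sum_{v\ne0}e^{-(2+\eta)\psi(v)}\ge1$ is a finite constant. The total probability is at most $4K^{-\eta/2}\sum_{b\ge1}(4Ze^{-n_0})^b$, which tends to zero because $n_0\to\infty$. ∎

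*2. Light tiles.* In Step 1 of Algorithm 1, the mean interference at an active link is at most $I_0=g\sum_{v\ne0}|v|^{-\alpha}$. Put $r=\ln(1+1/(1+2I_0))$. By Markov's inequality, a link in a light tile $c$ has rate at least $r$ with probability at least $p=\eta/(2en_c)$ in every slot, independently of the past. Set $c_0=\eta r/(4e)$, so that $rp\ge2\lambda$.

The function $\Psi(Q)=Q^2+2rQ$ satisfies $\Psi((Q-r)^+)\le\Psi(Q)-2rQ$. Its one-slot drift is therefore at most $-2(rp-\lambda)Q+(a+2r)\lambda$. It follows that $\overline{Q_k}/\lambda\le Cn_c$.

The number of pairs of transmitters sharing a tile has mean and variance at most $K/2$, since the pair indicators are pairwise independent. So $\sum_cn_c^2\le3K$ w.h.p., and the total delay of the light tiles is at most $CK$.

*3. Heavy tiles.* Let $Q_c^{\max}$ be the nominated backlog of tile $c$. In Step 2, join each tile to its nearest earlier tile. Every initial segment of the order then spans a subtree. By Lemma 2, on every initial segment,

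$$\sum h_c\ge\frac{\ln n_0-2}{2+\eta}\sum n_c.$$

The $Q_c^{\max}$ decrease along the order. Summation by parts and (9) give

$$\sum_{k\text{ heavy}}Q_k\,\mathbb E[R_k\mid\mathbf Q]\ge\frac{(1-\eta)(1-4\eta)\alpha(1+\ln2)(\ln n_0-2)}{(2+\eta)T_K}\sum_{c\text{ heavy}}n_cQ_c^{\max}.$$

We have $T_K=(1+o(1))\ell_2$ and $\ln n_0\ge(1-o(1))\ell_3$. For $\eta$ small in terms of $\epsilon$, and $K$ large, the right side is at least $(1+\eta)\lambda\sum_{k\text{ heavy}}Q_k$.

Let $K_1$ be the number of links in heavy tiles. Its mean is at most $K/n_0!$, so $K_1\le\lambda^4K$ w.h.p. We now use the standard quadratic drift bound [12], [13]:

$$Q_k(t+1)^2-Q_k^2\le A_k^2+R_k^2-2Q_k(R_k-A_k).$$

Since $R_k^2\le16\sqrt{F_{kk}P_k}$ and $\sum_kP_k\le CK$, the Cauchy–Schwarz inequality gives

$$2\eta\lambda\,\overline{\sum\nolimits_{k\text{ heavy}}Q_k}\le a\lambda K_1+C\sqrt{K_1K}\le C\lambda^2K.$$

The total delay of the heavy tiles is thus at most $CK$. The total power is at most $CK$ in every slot. ∎

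## Appendix C: Proof of the Upper Bound in Theorem 2

Under (11), the service rates resemble those of the interference queueing networks in [9]. The quadratic form below is adapted from the rate conservation arguments of [8], [9].

*1. Row sums.* For $j\ne k$, let $\hat G_{kj}=\Gamma d^2\max\{|X_k-X_j|-d,\,d_0\}^{-2}$, and let $\hat G_{kk}=0$. This matrix is symmetric and dominates the cross gains $G_{kj}$. Given $X_k$, its $k$th row sum is a sum of independent bounded variables, with mean at most $\Lambda+O(1)$ and variance $O(1)$. By Bennett's inequality, it exceeds its mean by $\ln K/\sqrt{\ell_2}$ with probability $o(1/K)$. So w.h.p. all row sums are at most $(1+o(1))\Lambda$.

*2. Departures.* Let $\chi_k=\mathbf 1\{F_{kk}\ge\vartheta\}$ and $f=e^{-\vartheta}$. Then $f\le\epsilon/4$. Also $f\ge(\epsilon/4)(\ln K)^{-1+\epsilon^2}$, so $\lambda=o(f)$.

Let $Y_k=\sum_{j\ne k}G_{kj}F_{kj}P_j$. The inequality $\ln(1+s)\ge s/(1+s)$ gives

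$$D_k\ge\frac{\chi_kQ_k}{1+Q_k+Y_k}.$$

Given $(\mathbf Q,\boldsymbol\chi)$, the right sides are independent over $k$. By Jensen's inequality, their conditional means are at least

$$\hat S_k=\frac{\chi_kQ_k}{1+Q_k+\hat Y_k},\qquad\hat Y_k=\frac1\vartheta\sum_j\hat G_{kj}\chi_jQ_j.$$

Scaling them down, we obtain conditionally independent variables $0\le S_k\le\min\{D_k,1\}$ with conditional means exactly $\hat S_k$. Put $W=I+(f/\vartheta)\hat G$. A second use of Jensen's inequality gives

$$\mathbb E[S_k\mid\mathbf Q]\ge\frac{fQ_k}{1+(W\mathbf Q)_k}.$$

*3. Drift.* Let $\Psi(\mathbf Q)=\sum_kQ_k+\frac12\mathbf Q^TW\mathbf Q$. This function is increasing on the positive orthant, and $\mathbf Q(t+1)\le\mathbf Q-\mathbf S+\mathbf A$. Its drift given $\mathbf Q$ is therefore at most

$$\lambda K+\lambda\mathbf 1^TW\mathbf Q-f\sum_kQ_k+\tfrac12\mathbb E[\mathbf A^TW\mathbf A]+\tfrac12\mathbb E[\mathbf S^TW\mathbf S\mid\mathbf Q].\tag{16}$$

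For large $K$, $\lambda$ times any row sum of $W$ is at most $\lambda+(1+o(1))f/(1+\epsilon)\le(1-\epsilon/3)f$. This bounds the second term, and it gives $\mathbb E[\mathbf A^TW\mathbf A]\le(a+1)\lambda K$.

The diagonal part of $\mathbf S^TW\mathbf S$ is at most $\sum_kD_k$, whose time average is at most $\lambda K$. Given $(\mathbf Q,\boldsymbol\chi)$, the off-diagonal part has mean

$$\frac f\vartheta\sum_{k,j}\hat G_{kj}\hat S_k\hat S_j\le f\sum_k\hat S_k\hat Y_k\le f\sum_k\chi_kQ_k.$$

Averaging over $\boldsymbol\chi$ gives at most $(\epsilon/4)f\sum_kQ_k$.

Summing (16) over time now yields $\overline{\sum_kQ_k}\le C\lambda K/f$. The average total power is $(f/\vartheta)\overline{\sum_kQ_k}\le C\lambda K$. Since $1/f=(4/\epsilon)e^{(1+\epsilon)\lambda\Lambda}$, the upper bound in (7) follows. ∎

## Appendix D: Proofs of Lemmas 3 and 4

*1. Two-link bounds.* For a set $B$ of links, put

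$$\xi(B)=C_2+4\max_{j,k\in B}|\ln F_{kj}|,$$

where $C_2\ge\ln2$ is a large constant. Since $\Pr[|\ln F|>t]\le2e^{-t}$, we have $\mathbb E\xi(B)^2\le C\ln^2(2|B|)$. For distinct $j,k\in B$ with $|X_j-X_k|\le4e^x$ and $x\ge0$,

$$R_k\le\alpha x+\xi(B)\quad\text{if }P_j\ge P_k,\tag{17}$$

$$R_k\le2\alpha x+\xi(B)\quad\text{if }s_j\ge1.\tag{18}$$

Indeed, $s_k\le F_{kk}/(G_{kj}F_{kj})$ in the first case. In the second, use $s_js_k\le F_{jj}F_{kk}/(G_{jk}G_{kj}F_{jk}F_{kj})$. Then apply (2).

*2. Uniform averaging of the fading.* Let $|B|=n$ be large, and put $m=\lceil\ln^2n\rceil$. With probability at least $1-n^{-3}$, all $S,S'\subseteq B$ of size at least $m$ satisfy

$$\sum_{k\in S,\ j\in S',\ j\ne k}F_{kj}\ge(1-o(1))|S||S'|.\tag{19}$$

By averaging over subsets, it suffices to treat $|S|=|S'|=m$. There are at most $n^{2m}$ such pairs. Each sum has at least $m(m-1)$ independent terms. It falls below $1-\zeta$ times its mean with probability at most $e^{-\zeta^2m(m-1)/2}$. Taking $\zeta=(\ln n)^{-1/4}$ proves (19).

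*3. Proof of Lemma 3.* First consider the $n$ links of one unit square, ordered by decreasing power. By (17), each non-leader has rate at most $\xi$.

Suppose (19) holds. For $i=m,2m,4m,\dots$, consider the links in positions $i+1,\dots,2i$, and let $S'$ be the first $i$ links. By (19), fewer than $m$ links of this group have $\sum_{j\in S'}F_{kj}<i/2$. Each of the others has $R_k\le s_k\le CF_{kk}/i$. So the group has total rate at most $m\xi+C\max_kF_{kk}$.

There are at most $\log_2n$ groups. Including the first $m$ positions, the expected total rate of the non-leaders on the event (19) is at most $C\ln^4n$. The complementary event contributes at most $Cn\cdot n^{-3/2}\ln n$, by Cauchy–Schwarz.

It remains to count the leaders of the unit squares. Partition the array into nested dyadic blocks. Each such leader, except the leader of $B$, first loses the lead in a block of some side $2^i<2N$. There are at most $9N^24^{-i}$ blocks of this side, and at most three links first lose the lead in each. By (17), their expected total rate is at most $C(i+\ln n)$ per block. Summing over $i$ gives $CN^2\ln n$. ∎

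*4. Proof of Lemma 4.* Assume (19) for the set of all $K$ links. Put $v_k=\min\{s_k/F_{kk},\ln^2K\}$ and $U=\sum_kv_k$. We may assume that $U\ge K/\Lambda$. Let $\phi_k=v_k^2/P_k$, with $\phi_k=0$ if $P_k=0$. By (1),

$$U\ge\sum_{k\ne j}G_{kj}F_{kj}\phi_kP_j.\tag{20}$$

For every set $B$ of links, we claim that

$$\sum_{k,j\in B,\ k\ne j}F_{kj}\phi_kP_j\ge(1-o(1))\Big[\Big(\sum_{k\in B}v_k-2m\ln^2K\Big)^+\Big]^2.\tag{21}$$

This is trivial if $|B|<m$. Otherwise, truncate $\phi$ and $P$ at their $m$th largest values on $B$, obtaining $\phi'$ and $P'$. All their nonempty upper level sets have size at least $m$. Integrating (19) over the two levels bounds the left side below by

$$(1-o(1))\sum_B\phi'_k\sum_BP'_j\ge(1-o(1))\Big(\sum_B\sqrt{\phi'_kP'_k}\Big)^2.$$

Since $\sqrt{\phi'_kP'_k}=v_k$ for all but at most $2m$ indices, (21) follows.

Next we write the path gain as a mixture of discs, as in [16]. Let $\mathcal A_r(\Delta)$ be the area of intersection of two discs of radius $r$ whose centers are $\Delta$ apart. We have $\int_0^\infty2\pi t\mathcal A_1(t)\,dt=\pi^2$, so scaling gives

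$$\frac2\pi\int_0^\infty r^{-5}\mathcal A_r(\Delta)\,dr=\Delta^{-2}.$$

Put $r_0=\ln^3K$ and $r_1=\sqrt K/\ln K$. Restricted to $[r_0,r_1]$, the left side is at most $\max\{\Delta,r_0\}^{-2}$. Since $G_{kj}\ge\Gamma d^2(|X_k-X_j|+d)^{-2}$,

$$G_{kj}\ge(1-o(1))\frac{2\Gamma d^2}{\pi}\int_{r_0}^{r_1}r^{-5}\int_{\mathbb R^2}\mathbf 1\{j,k\in B(z,r)\}\,dz\,dr,$$

where $B(z,r)$ is the set of transmitters within distance $r$ of $z$.

Insert this in (20), and apply (21) to each $B(z,r)$. The relevant points $z$ lie in a region of area $(1+o(1))K$. Also,

$$\int\sum_{k\in B(z,r)}v_k\,dz=\pi r^2U\ge K\ln^5K/C,$$

whereas the subtracted term in (21) integrates to $O(K\ln^4K)$ over this region. Jensen's inequality in $z$ therefore gives

$$U\ge(1-o(1))\frac{2\Gamma d^2}{\pi}\int_{r_0}^{r_1}r^{-5}\,\frac{\pi^2r^4U^2}{K}\,dr=(1-o(1))\frac{\Lambda U^2}{K}.$$

This is (12). ∎

## Appendix E: Proof of Theorem 1(b)

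Let $R_\star$ be the rate of the leader of the whole network. We first record two facts that hold for every $\alpha\ge2$.

If the cost is finite, then $\sum_k\mathbb EQ_k(T)$ is bounded along a subsequence. So (3) gives, for all weights $w_k\ge0$,

$$\overline{\sum\nolimits_kw_kD_k}=\lambda\sum\nolimits_kw_k.\tag{22}$$

Also $R_\star\le\ln(1+\sum_kF_{kk})+\ln(1+\sum_kP_k)$, so Jensen's inequality gives

$$\overline{R_\star}\le\ln(1+K)+\ln\Big(1+\overline{\sum\nolimits_kP_k}\Big).\tag{23}$$

It therefore suffices to show that $\overline{R_\star}\ge K^{1-o(1)}$.

*1. The obstruction.* In this appendix, put

$$\eta=\epsilon/8,\qquad n=\lceil\ell_2\ell_3^4\rceil,\qquad h_1=\lceil\ell_2^2\rceil,\qquad H_1=\lfloor\ln K/\ell_2\rfloor.$$

For an integer $h\in[h_1,H_1]$, let $N_h=\lfloor\sqrt{2(1-\eta)h/(n\ln n)}\rfloor$ and $b=b(h)=\lceil h/2\rceil$. We define three objects recursively. Their constituent sets of links must be disjoint.

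- An *$h$-spot* consists of $n$ transmitters from each unit square of an $N_h\times N_h$ array.
- An *$h$-star* is an $h$-spot together with one $x$-cluster for each integer $x\in[h_1,b)$. Every transmitter of the $x$-cluster lies within $4e^x$ of every transmitter of the spot.
- An *$h$-cluster* consists of $h^2$ $h$-stars inside a square of side $e^h$.

The height at least halves at each level, so an $h$-cluster has at most $e^{C\ln^2h}$ links. Hence $\mathbb E\xi\le C\ln^2h$ for such a cluster.

*2. The network contains many clusters.* W.h.p., the transmitters can be coupled to contain a Poisson process of intensity $1/2$. For this process, we show by induction that a given square of side $e^h$ contains an $h$-cluster with probability at least $1-e^{-h}$.

A unit square has at least $n$ points with probability at least $e^{-1/2}2^{-n}/n!\ge n^{-n}$. So a given $N_h\times N_h$ array contains an $h$-spot with probability at least $e^{-2(1-\eta)h}$.

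Divide the given square into $4h^2$ equal subsquares. The lower left quarter of each holds at least $e^{(2-\eta)h}$ disjoint arrays. Inspect them row by row from the bottom, and stop at the first spot. The search fails with probability at most $\exp(-e^{\eta h})$.

Directly above the spot, stack squares of sides $e^{h_1},e^{h_1+1},\dots,e^{b-1}$, in this order and aligned with its left edge. They fit in the subsquare. They meet the distance requirement because $N_h\le e^{h_1}$. They lie in the region not yet inspected, so the induction hypothesis applies to each.

Thus each subsquare contains a star with probability at least

$$1-\exp(-e^{\eta h})-\sum_{x\ge h_1}e^{-x}\ge\tfrac12,$$

independently of the others. By Hoeffding's inequality, fewer than $h^2$ subsquares succeed with probability at most $e^{-h^2/2}\le e^{-h}$. This completes the induction.

It follows that w.h.p. the network contains $J=K^{1-o(1)}$ disjoint $H_1$-clusters. We call them *roots*.

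*3. Weights and demand.* Give each root mass $1$. In an $h$-cluster of mass $\mu$, give each child cluster mass $\mu/(h^2b)$. Give each of its own $h^2$ spots $v$ the weight $w_v=\mu/(2\alpha h^2b)$.

Let $\mu_{\rm tot}$ be the sum of the masses of all clusters in one root, including the root. Consider the Markov chain that starts at $H_1$, jumps from $h$ to a uniform element of $\{0,\dots,b-1\}$, and stops below $h_1$. Its expected number of jumps is $\mu_{\rm tot}$, so $\mu_{\rm tot}=O(\ell_2)$. The expected decrease of $\ln(h+1)$ in one jump is

$$\ln(h+1)-\frac{\ln b!}{b}\le1+\ln2+\frac1{h_1}.$$

The total decrease is at least $\ln(H_1/h_1)=(1-o(1))\ell_2$. Therefore

$$\mu_{\rm tot}\ge(1-o(1))\frac{\ell_2}{1+\ln2}.$$

Uniformly in $h$, we have $nN_h^2=(2-2\eta+o(1))h/\ell_3$. Also $\ln^4n=o(\lambda n)$. If $h_v$ is the height of spot $v$, then $\sum_vw_vh_v=(1-o(1))\mu_{\rm tot}/\alpha$ over the spots of one root. Hence, with the constant $C$ of Lemma 3,

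$$\sum_vw_vN_{h_v}^2\,(\lambda n-C\ln^4n)\ge(1-\eta-o(1))\frac{\lambda}{\lambda_K}\ge1+\frac\epsilon2.\tag{24}$$

*4. Supply.* Let $R_v$ be the rate of the leader of spot $v$. If $v$ is one of the own spots of the $h$-cluster $\mathcal C$, put

$$\tilde R_v=\min\{(R_v-\xi(\mathcal C))^+,\ \alpha h\}.$$

We claim that in every slot, the sum of $w_v\tilde R_v$ over all spots contained in a cluster is at most the mass $\mu$ of that cluster.

We use induction on the height. Consider one star of the cluster, with spot $v$. Let $x$ be the least index whose $x$-cluster contains a spot with $\tilde R>0$, and let $x=b$ if there is none. If $x<b$, that cluster contains a link of SINR at least one, so (18) gives $\tilde R_v\le2\alpha x$. If $x=b$, the same bound holds because $h\le2b$.

By the induction hypothesis, the star contributes at most

$$\frac{\mu}{2\alpha h^2b}\,2\alpha x+(b-x)\frac{\mu}{h^2b}=\frac{\mu}{h^2}.$$

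Summing over the $h^2$ stars proves the claim.

*5. Truncation error.* We bound $\sum_vw_v(R_v-\tilde R_v)$ within one root.

Suppose the leader of $v$ does not lead its own $h$-cluster $\mathcal C$. Then (17) gives $R_v-\tilde R_v\le\xi(\mathcal C)$. If $\mathcal C$ has mass $\mu$, its spots of this kind contribute at most $\mu\xi(\mathcal C)/h$.

Otherwise, let $\mathcal C'$ be the largest cluster that this link leads, with height $x$ and mass $\mu'$. Then $w_v\le\mu'/x^2$, and each $\mathcal C'$ arises from at most one spot. If $\mathcal C'$ is a child of an $h$-cluster $\mathcal C$ of mass $\mu$, then $R_v\le\alpha h+\xi(\mathcal C)$ by (17). All children of $\mathcal C$ together contribute at most

$$\frac\mu b\sum_{x\ge h_1}\frac{\alpha h+\xi(\mathcal C)}{x^2}.$$

In expectation, these two contributions are at most $C\mu\ln^2h_1/h_1$ per cluster. Their total is $O(\ell_2\ln^2h_1/h_1)=o(1)$.

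It remains to treat the leader of the root, whose spot has weight at most $H_1^{-2}$. Unless this link leads the whole network, (17) with $x=H$ shows that its expected contribution is $O(\ln K/H_1^2)=o(1)$.

*6. Conclusion.* Give each link the weight of its spot, and weight zero if it is in no spot. Sum over the $J$ roots, and combine Lemma 3, (24), and Steps 4 and 5. In every slot, under every policy,

$$\sum_kw_k(\lambda-\mathbb ER_k)\ge\frac{\epsilon J}{3}-\mathbb ER_\star.\tag{25}$$

Since $D_k\le R_k$, (22) gives $\overline{R_\star}\ge\epsilon J/3=K^{1-o(1)}$. The result follows from (23). ∎

## Appendix F: Proof of the Lower Bounds in Theorem 2

Call link $k$ *loud* if $s_k/F_{kk}>\ln^2K$. When (12) holds, there are $O(K/\ln^3K)$ loud links. By (17), every link except the network leader has rate at most $\ln K+\xi$, where $\mathbb E\xi^2=O(\ln^2K)$. So the loud non-leaders have expected total rate $O(K/\ln^2K)$. The event that (12) fails adds $o(1)$ to the expected total rate of the non-leaders, by Cauchy–Schwarz.

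Fix $\vartheta>0$. A link that is not loud has $R_k\le\ln(1+F_{kk}\ln^2K)$. If moreover $F_{kk}\le\vartheta$, then $R_k\le\vartheta s_k/F_{kk}$. By (12), in every slot,

$$\mathbb E\sum_kD_k\le(1+o(1))\frac{\vartheta K}{\Lambda}+O\Big(\frac K{\ln^2K}\Big)+\mathbb ER_\star+\sum_k\mathbb E\Big[\mathbf 1\{F_{kk}>\vartheta\}\min\{Q_k,\ln(1+F_{kk}\ln^2K)\}\Big].\tag{26}$$

For a policy of finite cost, the time average of the left side is $\lambda K$, by (22).

*Part (b).* Take $\vartheta=(1+\epsilon/2)\ell_2$. The last term of (26) is $O(Ke^{-\vartheta}\ell_2)=o(K/\Lambda)$. Hence $\overline{R_\star}\ge\epsilon K\lambda_K/3$ for large $K$, and (23) proves the claim.

*Part (a).* If $\lambda\Lambda\le1$, the lower bound follows from $\theta^*\ge\beta K$. Otherwise take $\vartheta=(1-\epsilon)\lambda\Lambda$. Since $Q_k(t)$ is independent of $F_{kk}(t)$, (26) gives

$$(\epsilon-o(1))\lambda K\le\overline{R_\star}+e^{-\vartheta}\,\overline{\sum\nolimits_kQ_k}.$$

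One of the two terms on the right is at least $\epsilon\lambda K/3$. If it is the first, the cost is at least $\exp(K^{1-o(1)})$ by (23), which exceeds the claimed bound. If it is the second, the delay cost is at least $\beta\epsilon Ke^{(1-\epsilon)\lambda\Lambda}/3$. ∎

## Appendix G: Proofs of Corollaries 1 and 2

*1. Proof of Corollary 1.* Put $n=\lfloor\ln K/(2\ell_2)\rfloor$. In the Poisson coupling of Appendix E, each unit square independently has at least $n$ points with probability at least $n^{-n}\ge K^{-1/2}$. So w.h.p. some unit square does. Apply Lemma 3 and (22) to $n$ of its links, and bound the rate of their leader as in (23). This gives

$$\lambda n\le C\ln^4n+\ln(1+n)+\ln(1+nP_{\max}),$$

which implies the claim. ∎

*2. Proof of Corollary 2.* Partition the plane into squares of area $K$, indexed by $z\in\mathbb Z^2$. Let $M_z$ be the largest power in square $z$, and let $R_\star$ be the rate of the leader of square $0$. Both are zero for an empty square. In this paragraph and the next, probabilities and expectations include the topology.

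Let $E_i$ be the event that $M_0>M_z$ whenever $0<|z|_\infty\le2^i$. At most one square in a $2^i\times2^i$ block has the corresponding property. By translation invariance, $\Pr[E_i]\le4^{-i}$. So almost surely there is a least $i\ge0$ for which $E_i$ fails. For that $i$, (17) gives

$$R_\star\le\alpha\ln(2^i\sqrt K)+\xi(B_i),$$

where $B_i$ is the set of links in the squares with $|z|_\infty\le2^i$. By Cauchy–Schwarz, in every slot,

$$\mathbb ER_\star\le C\sum_{i\ge0}2^{-i}(i+\ln K)=O(\ln K).\tag{27}$$

Now suppose that, for some $\lambda>0$, the infimum in the corollary is at least $\lambda$ on a set of topologies of probability $p>0$. For large $K$, we have $\lambda\ge2\lambda_K$. With probability at least $1-p/2$, square $0$ has at most $2K$ links and contains the $K^{1-o(1)}$ roots of Appendix E. Inequality (25) then holds, since its proof is unaffected by interference from outside the square.

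On the intersection of the two events, (25) shows that the lower time average of the conditional mean of $R_\star$ is at least $K^{1-o(1)}$. By Fatou's lemma, this contradicts (27) for large $K$. ∎
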